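\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cplus}{\C^{+}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dA}{\mathbf A}
\newcommand{\dB}{\mathbf B}
\newcommand{\dC}{\mathbf C}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\ud}{\,\mathrm d}
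\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title[Passive realizations of prescribed unboundedness]
{Passive realizations of Schur functions on the right half-plane with
control and observation operators of prescribed unboundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which operator Schur functions on the right half-plane have a
scattering passive realization whose control and observation operators are
bounded or, more generally, unbounded of at most prescribed fractional orders.
For a scalar function, both operators can be taken bounded exactly when the
function either has a finite angular derivative at infinity, or has finite
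entropy and is the sum of a constant of modulus less than one and the Cauchy
transform of a finite measure. We also find all sets that occur as the closure
of the set of attainable pairs of orders.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By the bounded real lemma of network theory, a rational matrix function
$\varphi$ with contractive values on the right half-plane $\cplus$ can be
written as
\begin{equation}\label{eq:classical}
  \varphi(\mu)=D+C(\mu-A)^{-1}B
\end{equation}
with matrices that satisfy the passivity inequality
\begin{equation}\label{eq:passive}
  2\re\,(Ax+Bu,x)\le\|u\|^2-\|Cx+Du\|^2 .
\end{equation}
The mildest infinite-dimensional version of these formulas lets $A$ generate a
$C_0$ semigroup on a Hilbert space $\cX$, requires \eqref{eq:passive} for
$x\in\dom A$, and keeps $B$, $C$, and $D$ bounded.

This does not cover the Schur class $\cS(\cplus;\cU,\cY)$ of holomorphic
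functions on $\cplus$ whose values are contractions between the separable
Hilbert spaces $\cU$ and $\cY$. Arov and Nudelman \cite{AN} showed that every
Schur function has a passive realization once $B$ and $C$ are allowed to be
unbounded, that is, once the system matrix is replaced by a system node. Ball,
Kurula, Staffans, and Zwart \cite{BKSZ} constructed two canonical nodes of this
kind, an observable co-energy-preserving model $\Sigma_o$ and a controllable
energy-preserving model $\Sigma_c$, on the de Branges-Rovnyak spaces $\cH_o$
and $\cH_c$. They noticed that the control operator of $\Sigma_c$ can be
unbounded even for a constant $\varphi$. In that example the unboundedness is
plainly the fault of the model. We ask how much unboundedness is forced by
$\varphi$ itself, and in particular when \eqref{eq:classical} and
\eqref{eq:passive} can be had with bounded $B$ and $C$. For scalar functions
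the answer to the last question is as follows:

\begin{thm}\label{thm:scalar}
For a scalar Schur function $\varphi$ on $\cplus$, the assertions below are
equivalent:
\begin{enumerate}
\item The function $\varphi$ has a passive realization with bounded $B$
and $C$.
\item The function $\varphi$ is the upper left entry of a $2\times2$
Liv\v sic characteristic function
\begin{equation}\label{eq:livsic}
  V\big(1-L^*(\mu-iH+\tfrac12LL^*)^{-1}L\big),
\end{equation}
where $V$ is a unitary matrix, $H$ is a possibly unbounded self-adjoint
operator in a Hilbert space $\cZ$, and $L\in\cB(\C^2,\cZ)$.
\item One of these two alternatives holds:
\begin{enumerate}
\item[(i)] $\sup_{t\ge1}t\,(1-|\varphi(t)|^2)<\infty$, that is, $\varphi$ has a
finite angular derivative at infinity in the sense of Carath\'eodory.
\item[(ii)] There are a constant $D$ with $|D|<1$ and a finite complex measure
$m$ such that
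\begin{equation}\label{eq:cauchy}
  \varphi(\mu)=D+\int_\R\frac{\ud m(\omega)}{\mu-i\omega},\quad\mu\in\cplus,
\end{equation}
and the following entropy is finite:
$$
  E:=\frac{1-|D|^2}{2\pi}\int_\R\log
  \frac{|1-\overline D\varphi(i\omega)|^2}
  {(1-|D|^2)(1-|\varphi(i\omega)|^2)}\ud\omega .
$$
\end{enumerate}
\end{enumerate}
In case {\rm(ii)}, let $M$ be the infimum of the total variations of the
measures in \eqref{eq:cauchy}. Then the infimum of $\|B\|\,\|C\|$ over the
realizations in assertion 1 satisfies
\begin{equation}\label{eq:twosided}
  \max\{M,E\}\le\inf\|B\|\,\|C\|\le M+2E .
\end{equation}
\end{thm}

In case (ii), neither of the canonical models, and no conservative
realization, has both operators bounded; see Section \ref{sec:final}.

To measure unboundedness, let $A$ generate a contraction semigroup and fill in
the rigging $\cX_1\subset\cX\subset\cX_{-1}$ with the spaces $\cX_s$,
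$|s|\le1$, normed by $\|(1-A)^sx\|$. For $0\le\beta,\gamma<1$, we say that $B$
has \emph{order} $\beta$ if $B\in\cB(\cU,\cX_{-\beta})$, that $C$ has
\emph{order} $\gamma$ if it extends to an operator in $\cB(\cX_\gamma,\cY)$,
and that the node has order $(\beta,\gamma)$ if both hold. Thus order $0$ means
bounded, and an operator of some order also has every larger order.

The general criterion needs three definitions. First, for $t>0$ let
$\sigma_\varphi(t)$ be the nonnegative contraction on $\cU$ defined by the
Szeg\H o extremal problem
\begin{equation}\label{eq:sigma}
  (\sigma_\varphi(t)u,u):=\frac1{2t}\inf\big\{\|h\|^2-\|\varphi h\|^2\bigm|
  h\in H^2(\cplus;\cU),\ h(t)=u\big\},
\end{equation}
and put
$$
  \delta_\varphi(t):=1-\varphi(t)^*\varphi(t)-\sigma_\varphi(t).
$$
Second, for a nonnegative function $g$ on $[1,\infty)$ set
$$
  N_0(g):=\sup_{t\ge1}t\,g(t),\qquad
  N_\beta(g):=\int_1^\infty t^{-2\beta}g(t)\ud t,\quad0<\beta<1 .
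$$
Third, for $0\le s<2$ write $\varphi\in\cK_s$ if there are a self-adjoint
operator $H$ in a Hilbert space $\cZ$ and operators $F\in\cB(\cU,\cZ)$ and
$G\in\cB(\cZ,\cY)$ such that
\begin{equation}\label{eq:Ks}
  \varphi'(\mu)=-G(1-iH)^s(\mu-iH)^{-2}F,\quad\mu\in\cplus .
\end{equation}
For matrix functions this says that $\varphi$ is a regularized Cauchy transform
of a measure whose variation integrates $(1+|\omega|)^{-s}$; see Lemma
\ref{lem:Ks}.

\begin{thm}\label{thm:general}
Let $\varphi\in\cS(\cplus;\cU,\cY)$, set
$\widetilde\varphi(\mu):=\varphi(\overline\mu)^*$, and let
$0\le\beta,\gamma<1$. Then $\varphi$ has a passive realization of order
$(\beta,\gamma)$ if and only if all of these conditions hold:
\begin{itemize}
\item[$(\mathrm a_\beta)$] $N_\beta\big((\delta_\varphi(\cdot)u,u)\big)<\infty$
for every $u\in\cU$.
\item[$(\mathrm b_\gamma)$]
$N_\gamma\big((\delta_{\widetilde\varphi}(\cdot)y,y)\big)<\infty$
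for every $y\in\cY$.
\item[$(\mathrm c)$] $\varphi\in\cK_{\beta+\gamma}$.
\end{itemize}
The realization can then be chosen controllable and observable.
\end{thm}

We shall see that $(\mathrm a_\beta)$ and $(\mathrm b_\gamma)$ mean that the
control operator $B_o$ of $\Sigma_o$ has order $\beta$ and that the observation
operator $C_c$ of $\Sigma_c$ has order $\gamma$. Above these two thresholds,
only the sum $\beta+\gamma$ matters, so unboundedness can be moved between
input and output without losing passivity. The next result lists the possible
trade-offs.

\begin{thm}\label{thm:regions}
For a Schur function $\varphi$, let $\cO(\varphi)\subset[0,1)^2$ be the set of
orders of its passive realizations. The closure of $\cO(\varphi)$ has the form
\begin{equation}\label{eq:polygon}
  \big\{(\beta,\gamma)\in[0,1]^2\bigm|\beta\ge\beta_0,\ \gamma\ge\gamma_0,\
  \beta+\gamma\ge s_0\big\},
\end{equation}
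where
\begin{equation}\label{eq:constraints}
  \beta_0,\gamma_0\ge0\quad\text{and}\quad
  \beta_0+\gamma_0\le s_0\le\tfrac12+\min\{\beta_0,\gamma_0\}.
\end{equation}
Every triple satisfying \eqref{eq:constraints} arises from an operator Schur
function. It arises from a scalar one if and only if $\beta_0=\gamma_0$.
\end{thm}

Without the requirement of passivity, realizations with bounded $B$ and $C$
were studied by Baras and Brockett \cite{BB} by means of $H^2$ spaces, and
Salamon \cite{Sal} related the boundedness of the observation operator to the
existence of a convolution kernel. Such realizations do not settle the passive
problem. In Section \ref{sec:orders} we exhibit a Schur function that has an
exponentially stable realization with bounded $B$ and $C$, but no passive one
with both operators bounded. At the other extreme, conservative systems with
bounded $B$ and $C$ are the colligations of Liv\v sic and Brodski\u\i\
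\cite{Br}, with the real part allowed to be unbounded, and alternative (i) of
Theorem \ref{thm:scalar} belongs to that theory. The bounded real lemmas of
Arov and Staffans \cite{AS} and of Ball, ter Horst, and Kurula \cite{BHK} turn
a given minimal realization into a passive one by a change of state variable.
Without further hypotheses this change is unbounded and need not preserve
orders.

Several ingredients below are known. The extremal property of the two models,
which gives the necessity of $(\mathrm a_\beta)$ and $(\mathrm b_\gamma)$, goes
back to Arov's optimal systems \cite{Ar}; we use the form given by Ball,
Kurula, and Staffans \cite{BKS}. Formula \eqref{eq:delta} is a half-plane
version of a norm computation familiar from the scalar theory on the disk
\cite{Sar}. For rational functions, formula \eqref{eq:entropynorm} corresponds
to the trace formula for the entropy at infinity of Mustafa and Glover
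\cite{MG}. The main step is the sufficiency in Theorem \ref{thm:general}. Each
of the three conditions speaks of a different realization, and Section
\ref{sec:construction} merges the three into one.

\medskip\noindent
{\bf Notation.}

\smallskip\noindent
\begin{tabular}{@{}p{2.2cm}p{9.8cm}@{}}
$\cB(\cU,\cY)$: & Bounded linear operators from $\cU$ to $\cY$.\\
$\|\cdot\|_2$: & The Hilbert-Schmidt norm.\\
$H^2(\cplus;\cU)$: & The Hardy space, with
$\|h\|^2=\frac1{2\pi}\int_\R\|h(i\omega)\|^2\ud\omega$.\\
$\cH_o$, $\cH_c$: & The space with reproducing kernel
$\frac{1-\varphi(\mu)\varphi(\lambda)^*}{\mu+\overline\lambda}$, and the
corresponding space for $\widetilde\varphi$.\\
$A|_\cX$: & The extension of $A$ to an operator in $\cB(\cX,\cX_{-1})$.\\
$b(\lambda)$, $c(\lambda)$: & The bounded operators $(\lambda-A|_\cX)^{-1}B$
and $C(\lambda-A)^{-1}$. They carry the same subscript as their system node.
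\end{tabular}

\section{Background on system nodes and their orders}\label{sec:background}

\subsection{Orders in terms of the resolvent}

Our terminology for system nodes is that of \cite[Section 3]{BKSZ}. A node is
determined by a generator $A$, operators $B\in\cB(\cU,\cX_{-1})$ and
$C\in\cB(\cX_1,\cY)$, and one value of its transfer function, and these data
can be prescribed freely \cite[Lemma 4.7.6]{St}. Except in the last example of
Section \ref{sec:orders}, $A$ always generates a contraction semigroup, as it
does for every passive node. If the transfer function is $\varphi$, then
\begin{equation}\label{eq:cb}
  c(\mu)b(\lambda)=\frac{\varphi(\mu)-\varphi(\lambda)}{\lambda-\mu},\qquad
  c(\mu)b(\mu)=-\varphi'(\mu),\qquad\mu,\lambda\in\cplus .
\end{equation}
The dual node realizes $\widetilde\varphi$, has $c(\overline\lambda)^*$ in
place of $b(\lambda)$, and is passive if the original node is. The operator $C$
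has order $\gamma$ exactly when the control operator of the dual does.

\begin{lem}\label{lem:order}
Let $0\le\beta<1$. The operator $B$ has order $\beta$ if and only if
$$
  N_\beta\big(t\mapsto2t\|b(t)u\|^2\big)<\infty\quad\text{for every }u\in\cU .
$$
If $B$ is bounded, then $t\,b(t)u\to Bu$ in $\cX$ as $t\to\infty$.
\end{lem}

\begin{proof}
By the closed graph theorem, $B$ has order $\beta$ if and only if
$Bu\in\cX_{-\beta}$ for all $u$. The contractions $t(t-A)^{-1}$ tend strongly
to $1$ on $\cX$, and so do their extensions on $\cX_{-1}$. This gives the last
claim and the necessity for $\beta=0$. Conversely, if $t\,b(t)u$ is bounded in
$\cX$, then its limit $Bu$ in $\cX_{-1}$ lies in $\cX$ by weak compactness.

Let $\beta>0$ and $T:=1-A$. As $T$ is maximal accretive and invertible,
$\dom T^\theta$ is the real interpolation space $(\cX,\cX_1)_{\theta,2}$ for
$0<\theta<1$. It therefore consists of those $x$ for which
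$\int_0^\infty r^{2\theta-1}\|T(r+T)^{-1}x\|^2\ud r<\infty$; see
\cite[Sections 3.1 and 4.3]{Lu}. Now $Bu\in\cX_{-\beta}$ means that
$b(1)u\in\dom T^{1-\beta}$, and $T(r+T)^{-1}b(1)=b(r+1)$.
\end{proof}

The node maps $\sbm{b(t)u\\u}$ to $\sbm{t\,b(t)u\\\varphi(t)u}$. A passive node
therefore satisfies
\begin{equation}\label{eq:upper}
  2t\|b(t)u\|^2\le\|u\|^2-\|\varphi(t)u\|^2,\quad t>0,
\end{equation}
with equality if it preserves energy. By Lemma \ref{lem:order} and duality,
\emph{every passive node has order $(\beta,\gamma)$ whenever
$\beta,\gamma>\frac12$.}

\subsection{The de Branges-Rovnyak models}

We need the following facts from \cite[Sections 2 and 5]{BKSZ}. The dual of
$\Sigma_c$ is the observable model of $\widetilde\varphi$. For $f\in\cH_o$,
\begin{equation}\label{eq:Honorm}
  \|f\|_{\cH_o}^2=\sup_{g\in H^2(\cplus;\cU)}
  \big(\|f+\varphi g\|^2-\|g\|^2\big),\qquad
  \|f(t)\|\le\frac{\|f\|_{\cH_o}}{\sqrt{2t}},\quad t>0 .
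\end{equation}
Finally,
\begin{equation}\label{eq:bo}
  \big(b_o(\lambda)u\big)(\mu)
  =\frac{\varphi(\mu)-\varphi(\lambda)}{\lambda-\mu}\,u .
\end{equation}
From \cite[Theorems 1.1, 2.4, and 2.8]{BKS} we take that $\varphi$ has a
conservative realization $\Sigma_s$, that the output map $x\mapsto c(\cdot)x$
of any passive realization is a contraction from $\cX$ into $\cH_o$, and that
this map is a co-isometry for a conservative realization. We write $\cX_s$ for
the state space of $\Sigma_s$; from here on the subscript $s$ on $\cX$ has only
this meaning. Let $P_o$ and $P_c$ be the orthogonal projections of $\cX_s$ onto
the closed spans of the ranges of all $c_s(\lambda)^*$ and of all
$b_s(\lambda)$, respectively.

\begin{prop}\label{prop:models}
Let $\varphi\in\cS(\cplus;\cU,\cY)$, $t>0$, $u\in\cU$, and $y\in\cY$. Then:
\begin{enumerate}
\item The two models satisfy
\begin{equation}\label{eq:delta}
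  2t\|b_o(t)u\|^2=(\delta_\varphi(t)u,u),\qquad
  2t\|c_c(t)^*y\|^2=(\delta_{\widetilde\varphi}(t)y,y).
\end{equation}
Hence $(\mathrm a_\beta)$ holds if and only if $B_o$ has order $\beta$, and
$(\mathrm b_\gamma)$ holds if and only if $C_c$ has order $\gamma$.
\item Every passive realization of $\varphi$ satisfies
$\|b_o(t)u\|\le\|b(t)u\|$ and $\|c_c(t)^*y\|\le\|c(t)^*y\|$.
\item We have $\|b_o(t)u\|=\|P_ob_s(t)u\|$ and
$\|c_c(t)^*y\|=\|P_cc_s(t)^*y\|$.
\end{enumerate}
\end{prop}

\begin{proof}
By duality it is enough to prove the claims about $b_o$. Put $f:=b_o(t)u$. The
functions $h\in H^2(\cplus;\cU)$ with $h(t)=u/(2t)$ are parametrized by
$g\in H^2(\cplus;\cU)$ through
$$
  h=\frac u{t+\mu}+\frac{t-\mu}{t+\mu}\,g,\qquad\text{and then}\qquad
  \varphi h=\frac{\varphi(t)u}{t+\mu}+\frac{t-\mu}{t+\mu}\,(f+\varphi g).
$$
Both sums are orthogonal, so that
$$
  \|h\|^2-\|\varphi h\|^2=\frac{\|u\|^2-\|\varphi(t)u\|^2}{2t}
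  -\big(\|f+\varphi g\|^2-\|g\|^2\big).
$$
The infimum of the left-hand side is $(\sigma_\varphi(t)u,u)/(2t)$. Assertion 1
now follows from \eqref{eq:Honorm} and Lemma \ref{lem:order}.

By \eqref{eq:cb} and \eqref{eq:bo}, the output map of any realization sends
$b(t)u$ to $b_o(t)u$, which proves assertion 2. The output map of $\Sigma_s$ is
a partial isometry with initial projection $P_o$, and this proves assertion 3.
\end{proof}

\subsection{Realizations with a contraction semigroup}

\begin{lem}\label{lem:Ks}
Let $\varphi\in\cS(\cplus;\cU,\cY)$, $0\le\beta,\gamma<1$, and
$s=\beta+\gamma$. Then:
\begin{enumerate}
\item The function $\varphi$ has a realization of order $(\beta,\gamma)$ with a
contraction semigroup, not necessarily passive, if and only if
$\varphi\in\cK_s$.
\item If $\cU$ and $\cY$ are finite-dimensional, then $\varphi\in\cK_s$ if and
only if there is a locally finite matrix measure $m$ such that
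\begin{equation}\label{eq:measure}
  \varphi'(\mu)=-\int_\R\frac{\ud m(\omega)}{(\mu-i\omega)^2},\qquad
  \int_\R\frac{\ud|m|(\omega)}{|1-i\omega|^s}<\infty .
\end{equation}
\item A scalar $\varphi$ lies in $\cK_0$ if and only if it has the form
\eqref{eq:cauchy} for some constant $D$ and some finite $m$. Each such $m$
gives a realization with a unitary group and $\|B\|^2=\|C\|^2=|m|(\R)$. Each
realization of order $(0,0)$ with a contraction semigroup gives an $m$ with
$|m|(\R)\le\|B\|\,\|C\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Given a realization as in assertion 1, the operators
$F:=(1-A|_\cX)^{-\beta}B$ and $G:=C(1-A)^{-\gamma}$ are bounded. By
\eqref{eq:cb}, $-\varphi'(\mu)=Gf(A)F$, where
$$
  f(\zeta):=\frac{(1-\zeta)^s}{(\mu-\zeta)^2}
  =(1-\zeta)^{s-2}\Big(1+\frac{1-\mu}{\mu-\zeta}\Big)^2 .
$$
Since $s<2$, we have $f(\zeta)=\int_0^\infty e^{r\zeta}k(r)\ud r$ for some
$k\in L^1(0,\infty)$. Hence $f(A)$ is the compression of $f(iH)$ to $\cX$,
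where $e^{irH}$ is a unitary dilation of the semigroup \cite[Chapter I]{SNF}.
This gives \eqref{eq:Ks}. Conversely, given \eqref{eq:Ks}, take $A=iH$,
$B=(1-iH)^\beta F$, and $C=G(1-iH)^\gamma$, and prescribe the value
$\varphi(1)$ at $1$. By \eqref{eq:cb} this node realizes $\varphi$.

If $Q$ is the spectral measure of $H$, then \eqref{eq:Ks} yields
\eqref{eq:measure} with $\mathrm dm=(1-i\omega)^sG\ud Q\,F$. Conversely, write
$(1-i\omega)^{-s}\ud m=W\ud\nu$ with $\nu$ finite and positive and
$\|W(\omega)\|=1$. Let $H$ be multiplication by $\omega$ in $L^2(\nu;\cU)$, let
$Fu$ be the constant function $u$, and put $Gf:=\int Wf\ud\nu$. Then
\eqref{eq:Ks} holds. In the scalar case with $s=0$, these two constructions
give the norm relations in assertion 3, and \eqref{eq:measure} is the
derivative of \eqref{eq:cauchy}.
\end{proof}

\section{The construction of a passive realization}\label{sec:construction}

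We use the internal Cayley transformation with parameter $1$. It associates to
a realization of $\varphi$ the bounded operator
$\sbm{\dA&\dB\\\dC&\varphi(1)}$, where
$$
  \dA=(1+A)(1-A)^{-1},\qquad\dB=\sqrt2\,b(1),\qquad\dC=\sqrt2\,c(1).
$$
Here $\dA$ is a contraction and $1+\dA$ is injective. With
$z=(1-\lambda)/(1+\lambda)$ we have
\begin{equation}\label{eq:series}
\begin{gathered}
  b(\lambda)=\frac{\sqrt2}{1+\lambda}\sum_{n\ge0}z^n\dA^n\dB,\qquad
  c(\lambda)=\frac{\sqrt2}{1+\lambda}\sum_{n\ge0}z^n\dC\dA^n,\\
  \varphi(\lambda)=\varphi(1)+\sum_{n\ge0}z^{n+1}\dC\dA^n\dB .
\end{gathered}
\end{equation}
A block operator is the Cayley transform of a passive system node if and only
if it is a contraction and $-1$ is not an eigenvalue of its upper left block;
see \cite{AN} or \cite[Section 12.3]{St}.

\begin{thm}\label{thm:merge}
Let $\Sigma$ be a realization of $\varphi\in\cS(\cplus;\cU,\cY)$ with a
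contraction semigroup. Then $\varphi$ has a controllable and observable passive
realization $\Sigma_p$ such that, for all $t>0$, $u\in\cU$, and $y\in\cY$,
\begin{equation}\label{eq:merge}
\begin{aligned}
  \|b_p(t)u\|^2&\le\|b(t)u\|^2+2\|b_o(t)u\|^2,\\
  \|c_p(t)^*y\|^2&\le\|c(t)^*y\|^2+2\|c_c(t)^*y\|^2 .
\end{aligned}
\end{equation}
\end{thm}

The idea is to enlarge $\Sigma_s$ by two summands that are connected to neither
the input nor the output, and then to compress to a semi-invariant subspace
that lies obliquely to the summands.

\begin{proof}
On $\widehat\cX:=\cX_s\oplus\cX_s\oplus\cX$ define
$$
  \hA:=\bbm{\dA_s&0&0\\0&\dA_s&0\\0&0&\dA},\qquad
  \hB:=\bbm{\dB_s\\0\\0},\qquad\hC:=\bbm{\dC_s&0&0}.
$$
The operator $\sbm{\hA&\hB\\\hC&\varphi(1)}$ is the direct sum of the Cayley
transform of $\Sigma_s$ and two contractions, so it is a contraction. Moreover,
$1+\hA$ is injective. For $n\ge0$ put
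$$
  F_n:=\bbm{P_o\dA_s^n\dB_s\\P_o\dA_s^n\dB_s\\\dA^n\dB},\qquad
  G_n:=\bbm{\dC_s\dA_s^nP_c&-\dC_s\dA_s^nP_c&\dC\dA^n}.
$$
Since both nodes realize $\varphi$, we have
$h_n:=\dC\dA^n\dB=\dC_s\dA_s^n\dB_s$. By \eqref{eq:series} and the definition
of the projections, $\dC_s\dA_s^kP_o=\dC_s\dA_s^k$ and
$P_c\dA_s^k\dB_s=\dA_s^k\dB_s$. Thus, for all $j,k,n\ge0$,
\begin{equation}\label{eq:four}
\begin{aligned}
  \hC\hA^k\hB&=h_k,&\qquad\hC\hA^kF_n&=h_{k+n},\\
  G_j\hA^k\hB&=h_{j+k},&G_j\hA^kF_n&=h_{j+k+n}.
\end{aligned}
\end{equation}
In the last identity the contributions of the two copies of $\cX_s$ cancel.

Let $\cE$ be the closed span of the ranges of all $\hA^k\hB$ and all
$\hA^kF_n$, and set
$$
  \cN:=\big\{e\in\cE\bigm|\hC\hA^ke=0\text{ and }G_j\hA^ke=0
  \text{ for all }j,k\ge0\big\}.
$$
Both subspaces are invariant under $\hA$. Comparing the two columns of
\eqref{eq:four}, and then its two rows, we find that
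\begin{equation}\label{eq:congruent}
  (\hA^n\hB-F_n)\,\cU\subset\cN\qquad\text{and}\qquad
  (\hC\hA^n-G_n)\,\cE=\{0\}.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\cX_p:=\cE\ominus\cN$ and define
$$
  \dA_p:=\Pi\hA|_{\cX_p},\qquad\dB_p:=\Pi\hB,\qquad\dC_p:=\hC|_{\cX_p}.
$$
Being a compression of a contraction, $\sbm{\dA_p&\dB_p\\\dC_p&\varphi(1)}$ is
a contraction. If $\dA_px=-x$, then $\|\Pi\hA x\|=\|x\|\ge\|\hA x\|$, so that
$\hA x=-x$ and $x=0$. Hence this contraction is the Cayley transform of a
passive node $\Sigma_p$.

For $e\in\cE$ we have $e-\Pi e\in\cN$, and therefore $\Pi\hA e=\dA_p\Pi e$ and
$\hC e=\dC_p\Pi e$. Together with \eqref{eq:congruent} this gives
$$
  \dA_p^n\dB_p=\Pi\hA^n\hB=\Pi F_n,\qquad
  \dC_p\dA_p^n=\hC\hA^n|_{\cX_p}=G_n|_{\cX_p},\qquad
  \dC_p\dA_p^n\dB_p=h_n .
$$
By \eqref{eq:series}, $\Sigma_p$ realizes $\varphi$, and
$$
  b_p(t)=\Pi\bbm{P_ob_s(t)\\P_ob_s(t)\\b(t)},\qquad
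  c_p(t)^*=\Pi\bbm{P_cc_s(t)^*\\-P_cc_s(t)^*\\c(t)^*}.
$$
Now \eqref{eq:merge} follows from Proposition \ref{prop:models}.3.

Finally, compress $\Sigma_p$ once more in the same way, taking for $\cE$ the
closed span of the ranges of the $\dA_p^k\dB_p$, and for $\cN$ the vectors in
that span that are annihilated by all $\dC_p\dA_p^k$. The result is a
controllable and observable passive realization. The operators $b_p(t)$ and
$c_p(t)^*$ are only multiplied from the left by a projection, so
\eqref{eq:merge} persists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
If $\varphi$ has a passive realization of order $(\beta,\gamma)$, then
$(\mathrm a_\beta)$ and $(\mathrm b_\gamma)$ follow from Lemma \ref{lem:order}
and Proposition \ref{prop:models}, and (c) follows from Lemma \ref{lem:Ks}.1.
Conversely, (c) provides a realization $\Sigma$ of order $(\beta,\gamma)$ with
a contraction semigroup. By $(\mathrm a_\beta)$, $(\mathrm b_\gamma)$,
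\eqref{eq:delta}, and Lemma \ref{lem:order}, the node $\Sigma_p$ in Theorem
\ref{thm:merge} has order $(\beta,\gamma)$ as well.
\end{proof}

\section{Explicit criteria for matrix and scalar functions}\label{sec:explicit}

\subsection{The entropy condition}

In this section $\cU$ and $\cY$ are finite-dimensional. Then
$(\mathrm a_\beta)$ reads $N_\beta(\tr\delta_\varphi)<\infty$. The matrix
Szeg\H o theorem \cite{WM,HL}, moved to $\cplus$ by the map
$\mu\mapsto(t-\mu)/(t+\mu)$, states that
\begin{equation}\label{eq:szego}
  \log\det\sigma_\varphi(t)=\frac1\pi\int_\R\frac t{t^2+\omega^2}
  \log\det\big(1-\varphi(i\omega)^*\varphi(i\omega)\big)\ud\omega,
\end{equation}
where both sides may be $-\infty$. In particular, a scalar function satisfies
$\delta_{\widetilde\varphi}=\delta_\varphi$.

When $D:=\lim_{t\to+\infty}\varphi(t)$ exists and $\|D\|<1$, we define
$$
  I_\varphi(\omega):=\log\frac{|\det(1-D^*\varphi(i\omega))|^2}
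  {\det(1-D^*D)\det(1-\varphi(i\omega)^*\varphi(i\omega))},\qquad
  E_\beta(\varphi):=\frac1{2\pi}\int_\R
  \frac{I_\varphi(\omega)\ud\omega}{|1-i\omega|^{2\beta}} .
$$
The proof below shows that $0\le I_\varphi\le\infty$.

\begin{prop}\label{prop:entropy}
Let $\varphi$ be a matrix Schur function and let $0\le\beta<\frac12$. Then:
\begin{enumerate}
\item If $(\mathrm a_\beta)$ holds, then the limit $D$ exists and
$N_\beta(\|\varphi(\cdot)-D\|_2^2)<\infty$.
\item If $D$ exists and $\|D\|<1$, then each of $(\mathrm a_\beta)$ and
$(\mathrm b_\beta)$ is equivalent to $E_\beta(\varphi)<\infty$. If moreover
$E_0(\varphi)<\infty$, then
\begin{equation}\label{eq:entropynorm}
  \|B_o(1-D^*D)^{-1/2}\|_2^2=\|(1-DD^*)^{-1/2}C_c\|_2^2=E_0(\varphi).
\end{equation}
\item If $\varphi$ is scalar, $D$ exists, and $|D|=1$, then
$(\mathrm a_\beta)$ is equivalent to $N_\beta(1-|\varphi|^2)<\infty$.
\end{enumerate}
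\end{prop}

\begin{proof}
1. Put $d:=\tr\delta_\varphi$. The value of $b_o(t)u$ at $t$ is
$-\varphi'(t)u$, so \eqref{eq:Honorm} and \eqref{eq:delta} give
$\|\varphi'(t)\|_2\le d(t)^{1/2}/(2t)$. Hence
$$
  g(t):=\int_t^\infty\|\varphi'(r)\|_2\ud r
  \le\frac12\int_1^\infty d(rt)^{1/2}\,\frac{\mathrm dr}r .
$$
For $r\ge1$ we have $N_\beta(d(r\,\cdot))\le r^{2\beta-1}N_\beta(d)$, and
Minkowski's inequality yields
$$
  N_\beta(g^2)^{1/2}\le\tfrac12N_\beta(d)^{1/2}
  \int_1^\infty r^{\beta-3/2}\ud r<\infty .
$$
Thus $g$ is finite, $D$ exists, and $\|\varphi(t)-D\|_2\le g(t)$.

2. We first move $D$ to $0$ by a M\"obius transformation. Put
$$
  W:=(1-D^*\varphi)^{-1}(1-D^*D)^{1/2},\qquad
  \psi:=(1-DD^*)^{-1/2}(\varphi-D)W .
$$
The functions $W^{\pm1}$ are bounded and holomorphic, and
$1-\psi^*\psi=W^*(1-\varphi^*\varphi)W$. So $\psi$ is a Schur function,
$\psi(t)\to0$, and
$I_\varphi(\omega)=-\log\det(1-\psi(i\omega)^*\psi(i\omega))$. Substituting
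$Wh$ for $h$ in \eqref{eq:sigma} gives $\sigma_\psi=W^*\sigma_\varphi W$, and
hence $\delta_\psi=W^*\delta_\varphi W$. Consequently $(\mathrm a_\beta)$ for
$\varphi$ is equivalent to $(\mathrm a_\beta)$ for $\psi$. Since
$\tr(1-\sigma_\psi)=\tr\delta_\psi+\|\psi\|_2^2$, assertion 1 shows that the
latter is equivalent to $N_\beta(\tr(1-\sigma_\psi))<\infty$.

By \eqref{eq:szego},
$$
  \ell(t):=-\log\det\sigma_\psi(t)
  =\frac1\pi\int_\R\frac{t\,I_\varphi(\omega)}{t^2+\omega^2}\ud\omega ,
$$
and since the eigenvalues of $\sigma_\psi(t)$ lie in $[0,1]$,
\begin{equation}\label{eq:trdet}
  1-e^{-\ell}\le\tr(1-\sigma_\psi)\le\ell .
\end{equation}
Suppose that $N_\beta(1-e^{-\ell})<\infty$. The function $t\ell(t)$ is
nondecreasing, so $\ell(t_0)\ge1$ implies $\ell\ge\frac12$ on $[t_0,2t_0]$.
Because $\beta<\frac12$, this cannot happen for arbitrarily large $t_0$. Using
the monotonicity again, we see that $\ell$ is bounded on $[1,\infty)$, and so it
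is comparable to $1-e^{-\ell}$ there. We conclude that $(\mathrm a_\beta)$ is
equivalent to $N_\beta(\ell)<\infty$.

Monotone convergence gives
$N_0(\ell)=\lim_{t\to\infty}t\ell(t)=2E_0(\varphi)$. For $\beta>0$, the
integral $\int_1^\infty t^{1-2\beta}(t^2+\omega^2)^{-1}\ud t$ is comparable to
$|1-i\omega|^{-2\beta}$, so $N_\beta(\ell)$ is comparable to
$E_\beta(\varphi)$. This proves the claim about $(\mathrm a_\beta)$.

Let $E_0(\varphi)<\infty$. As $\|\psi(i\omega)\|_2^2\le I_\varphi(\omega)$, the
entries of the bounded function $\psi$ lie in $H^2$, and so
$t\|\psi(t)\|_2^2\to0$. By \eqref{eq:trdet},
$t\tr(1-\sigma_\psi(t))\to2E_0(\varphi)$. Therefore
$$
  \|t\,b_o(t)W(t)\|_2^2=\tfrac t2\tr\delta_\psi(t)\to E_0(\varphi).
$$
On the other hand, $t\,b_o(t)W(t)\to B_o(1-D^*D)^{-1/2}$ by Lemma
\ref{lem:order}.

The identity $\det(1-ST)=\det(1-TS)$ shows that
$I_{\widetilde\varphi}(\omega)=I_\varphi(-\omega)$. The claims about
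$(\mathrm b_\beta)$ and $C_c$ thus follow by duality.

3. Let $a$ be an outer function with $|a|^2=1-|\varphi|^2$ on $i\R$, or $a=0$
if there is none. By \eqref{eq:szego}, $\sigma_\varphi(t)=|a(t)|^2$. The column
$\theta:=\sbm{\varphi\\a}$ is a Schur function, and
$\delta_\theta\le1-\theta^*\theta=\delta_\varphi$ on $(0,\infty)$. If
$(\mathrm a_\beta)$ holds for $\varphi$, then assertion 1 applies to $\theta$.
Since $|D|=1$ forces $a(t)\to0$, it gives $N_\beta(|a|^2)<\infty$. Hence
$1-|\varphi|^2=\delta_\varphi+|a|^2$ has finite $N_\beta$. The converse follows
from $\delta_\varphi\le1-|\varphi|^2$.
\end{proof}

The conditions $(\mathrm a_\beta)$ and $(\mathrm b_\gamma)$ become weaker as the
orders grow. Theorem \ref{thm:general}, Lemma \ref{lem:Ks}.2, and Proposition
\ref{prop:entropy}.2 therefore combine to give:

\begin{cor}\label{cor:matrix}
Let $\varphi$ be a matrix Schur function for which $D$ exists and $\|D\|<1$.
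Let $0\le\beta,\gamma<1$ and $\min\{\beta,\gamma\}<\frac12$. Then $\varphi$ has
a passive realization of order $(\beta,\gamma)$ if and only if
$E_{\min\{\beta,\gamma\}}(\varphi)<\infty$ and \eqref{eq:measure} holds with
$s=\beta+\gamma$ for some matrix measure $m$.
\end{cor}

\subsection{Bounded control and observation operators}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
We start with \emph{1 implies 3}. By Theorem \ref{thm:general},
$(\mathrm a_0)$ holds and $\varphi\in\cK_0$. Thus $\varphi$ has the form
\eqref{eq:cauchy}, and $D=\lim_{t\to\infty}\varphi(t)$. Proposition
\ref{prop:entropy} gives (i) if $|D|=1$ and (ii) if $|D|<1$.

Next, \emph{3 implies 1}. In case (i), every passive realization has bounded
$B$ and $C$, by \eqref{eq:upper}, its dual, and Lemma \ref{lem:order}. In case
(ii), Corollary \ref{cor:matrix} applies with $\beta=\gamma=0$.

In case (ii) we also have $\|B_o\|^2=\|C_c\|^2=E$ by \eqref{eq:entropynorm}.
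Multiplying the inequalities in Proposition \ref{prop:models}.2 by $t$ and
letting $t\to\infty$, we get $\|B\|^2\ge E$ and $\|C\|^2\ge E$ for every
realization in assertion 1. Lemma \ref{lem:Ks}.3 gives $\|B\|\,\|C\|\ge M$. For
the upper bound, apply Theorem \ref{thm:merge} to the realization that Lemma
\ref{lem:Ks}.3 attaches to $m$. The same limit in \eqref{eq:merge} shows that
$\|B_p\|^2$ and $\|C_p\|^2$ are at most $|m|(\R)+2E$. This proves
\eqref{eq:twosided}.

To see that \emph{2 implies 1}, note that the operators $iH-\frac12LL^*$, $L$,
$-VL^*$, and $V$ realize \eqref{eq:livsic} and satisfy \eqref{eq:passive} with
equality. Setting the second input to zero and discarding the second output
preserves the inequality.

It remains to show that \emph{1 implies 2}. A passive node with bounded $B$ and
$C$ satisfies \eqref{eq:classical} and \eqref{eq:passive}. Substituting
$u=v+B^*x$ in the latter gives
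$$
  2\re\,(Ax,x)+|B^*x|^2+|w+Dv|^2-|v|^2\le0,\qquad w:=(C+DB^*)x,
$$
for all $x\in\dom A$ and $v\in\C$. Put $\rho:=(1-|D|^2)^{1/2}$. If $\rho>0$,
then the supremum of $|w+Dv|^2-|v|^2$ over $v$ is $|w|^2/\rho^2$, and we define
$B_2$ by $B_2^*:=-(C+DB^*)/\rho$. If $\rho=0$, then the inequality forces
$C+DB^*=0$, and we put $B_2:=0$. In both cases $L:=\bbm{B&B_2}$ satisfies
$$
  C=-\bbm{D&\rho}L^*\qquad\text{and}\qquad2\re\,(Ax,x)+\|L^*x\|^2\le0 .
$$
Hence $A_0:=A+\frac12LL^*$ generates a contraction semigroup. Let $iH$ generate
a unitary dilation of it, so that
$$
  Z(\mu):=L^*(\mu-A_0)^{-1}L=L^*(\mu-iH)^{-1}L .
$$
We have $\re Z\ge0$. By the resolvent identity, both $L^*(\mu-A)^{-1}L$ and
$L^*(\mu-iH+\frac12LL^*)^{-1}L$ equal $(1+\frac12Z)^{-1}Z$. With
$V:=\sbm{D&\rho\\\rho&-\overline D}$, the upper left entry of
\eqref{eq:livsic} is therefore $D+C(\mu-A)^{-1}B$.
\end{proof}

\section{The set of attainable orders}\label{sec:orders}

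For the examples we need to decide membership in $\cK_s$ for certain sums of
simple fractions. By Carleson's theorem \cite[Chapter VII]{Ga}, the next lemma
applies to $\lambda_n=-2^n$ and to every uniformly spaced-apart sequence on the
line $\re\zeta=-1$.

\begin{lem}\label{lem:poles}
Let $(\lambda_n)$ be an interpolating sequence for $H^\infty$ of the left
half-plane, and let $\varphi(\mu)=\sum_na_n/(\mu-\lambda_n)$ be a scalar Schur
function with $\sum_n|a_n|/|1-\lambda_n|<\infty$. For $0\le s<2$, we have
$\varphi\in\cK_s$ if and only if $\sum_n|a_n|\,|1-\lambda_n|^{-s}<\infty$.
\end{lem}

\begin{proof}
We may omit the terms with $a_n=0$. If the sum is finite, take
$A=\operatorname{diag}(\lambda_n)$ on $\ell^2$, let $B$ be the column
$(|a_n|^{1/2})$, and let $C$ be the row $(a_n|a_n|^{-1/2})$. This gives a
realization of order $(s/2,s/2)$, and Lemma \ref{lem:Ks}.1 applies.

Conversely, assume \eqref{eq:measure}. Differentiation at $\mu=1$ shows that
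\begin{equation}\label{eq:quadrature}
  \sum_na_nf(\lambda_n)=\int_\R f(i\omega)\ud m(\omega)
\end{equation}
for $f(\zeta)=(1-\zeta)^{-k}$, $k\ge2$. Let $\mathcal A$ be the algebra of
functions that are holomorphic in the left half-plane and continuous on its
closure in the Riemann sphere. Polynomials in $(1-\zeta)^{-1}$ are uniformly
dense in $\mathcal A$, so \eqref{eq:quadrature} holds whenever
$(1-\zeta)^2f\in\mathcal A$. For $R>0$ put
$f_R(\zeta):=(1-\zeta)^{-s}R^2(R-\zeta)^{-2}$. Taking $f=f_Rg$, we get
$$
  \Big|\sum_na_nf_R(\lambda_n)g(\lambda_n)\Big|
  \le\|g\|_\infty\int_\R\frac{\ud|m|(\omega)}{|1-i\omega|^s},
  \qquad g\in\mathcal A .
$$
Every $g\in H^\infty$ is a pointwise limit of functions in $\mathcal A$ of no
larger norm, so the estimate extends to $H^\infty$. Choose $g$, with norm at
most the interpolation constant, so that each term on the left equals
$|a_nf_R(\lambda_n)|$. Then let $R\to\infty$ and use Fatou's lemma.
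\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regions}]
\emph{Step 1: The form of the set.} The classes $\cK_s$ increase with $s$,
since a negative power of $1-iH$ can be absorbed into $G$. Let $\beta_0$ and
$\gamma_0$ be the infima of the orders for which $(\mathrm a_\beta)$ and
$(\mathrm b_\gamma)$ hold, and let $s_0$ be the larger of $\beta_0+\gamma_0$
and $\inf\{s\mid\varphi\in\cK_s\}$. By Theorem \ref{thm:general},
$\cO(\varphi)$ lies between the convex set \eqref{eq:polygon} and its interior.
The interior is nonempty, because $\cO(\varphi)\supset(\frac12,1)^2$. Hence
\eqref{eq:polygon} is the closure of $\cO(\varphi)$.

The model $\Sigma_o$ has order $(\beta,\gamma)$ for all $\beta>\beta_0$ and
$\gamma>\frac12$, so that $s_0\le\beta_0+\frac12$. Dually,
$s_0\le\gamma_0+\frac12$. This proves \eqref{eq:constraints}. Under
\eqref{eq:constraints}, the three parameters are the minima of $\beta$,
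$\gamma$, and $\beta+\gamma$ over \eqref{eq:polygon}, so the set determines
them. For scalar functions $\delta_{\widetilde\varphi}=\delta_\varphi$, and
thus $\beta_0=\gamma_0$.

\emph{Step 2: Scalar examples.} Let $0\le2e\le k\le e+\frac12$. We construct a
scalar function with the triple $(e,e,k)$. If $k=e$, then both numbers vanish
and $\varphi=0$ will do. Otherwise put
$$
  p:=\frac1{2(k-e)}\ge1,\qquad r:=p\,(k-2e)\ge0,\qquad
  \omega_n:=n^p\log^2(n+1),\quad n\ge1 .
$$
Then $2r+2pe=1$ and $r+pk=1$. As $\omega_n/n$ increases, we have
$\omega_n-\omega_j\ge\omega_{n-j}$ for $n>j$. If $\omega_j$ is a point of the
sequence nearest to $\omega\in\R$, then
$|\omega-\omega_n|\ge\frac12\omega_{|n-j|}$ for $n\ne j$. Since
$\sum_n1/\omega_n<\infty$, it follows that
$$
  \Lambda:=\sup_{\omega\in\R}\sum_nq_n(\omega)<\infty,\qquad\text{where}\quad
  q_n(\omega):=\frac1{|1+i(\omega-\omega_n)|}.
$$
Define
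$$
  \varphi(\mu):=\frac1{2\Lambda}\sum_{n\ge1}\frac{n^{-r}}{\mu+1-i\omega_n}.
$$
Then $|\varphi|\le\frac12$ on the closed right half-plane, and $D=0$. By Lemma
\ref{lem:poles}, $\varphi\in\cK_s$ if and only if
$\sum_nn^{-r}\omega_n^{-s}<\infty$. This holds for $s>k$ and fails for $s<k$.

The function $I_\varphi(\omega)$ is comparable to $|\varphi(i\omega)|^2$. The
real part of $(1+i\omega-i\omega_n)^{-1}$ is $q_n(\omega)^2$, which gives the
first of the following inequalities. The second is the Cauchy-Schwarz
inequality:
$$
  \sum_nn^{-2r}q_n(\omega)^4\le4\Lambda^2|\varphi(i\omega)|^2
  \le\Lambda\sum_nn^{-2r}q_n(\omega).
$$
Let $0<\beta<\frac12$ and integrate termwise against $|1-i\omega|^{-2\beta}$.
On the left keep only the interval $|\omega-\omega_n|\le1$, and on the right
split the line at $|\omega|=\omega_n/2$ and $|\omega|=2\omega_n$. With positive
constants $K_1$ and $K_2$ we obtain
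$$
  K_1\sum_nn^{-2r}\omega_n^{-2\beta}\le E_\beta(\varphi)
  \le K_2\sum_nn^{-2r}\omega_n^{-2\beta}\log(2+\omega_n).
$$
Both series converge if $\beta>e$ and diverge if $\beta<e$. Proposition
\ref{prop:entropy}.2 and the general bound $\beta_0\le\frac12$ now give
$\beta_0=\gamma_0=e$, and then $s_0=k$.

\emph{Step 3: Operator examples.} Let $(\beta_0,\gamma_0,s_0)$ satisfy
\eqref{eq:constraints}, so that in particular $\gamma_0\le\frac12$. By duality
we may assume that $\beta_0\le\gamma_0$. On $\cU=\cX=\ell^2$ and
$\cY=\ell^2\oplus\ell^2$ consider the node given by
$$
  \dot x_n=\lambda_nx_n+u_n,\qquad
  y_n=\bbm{u_n-x_n\\n^{\gamma_0}x_n},\qquad
  \lambda_n:=in-\tfrac12(1+n^{2\gamma_0}).
$$
It preserves energy, since
$2\re\,(\lambda_nx_n+u_n)\overline{x_n}=|u_n|^2-\|y_n\|^2$, and it is
controllable, since $B=1$. By \cite[Theorem 4.3]{BKSZ}, it is unitarily similar
to the model $\Sigma_c$ of its transfer function $\varphi_1$. As
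$|1-\lambda_n|$ is comparable to $n$, its observation operator has order
$\gamma$ exactly when $\gamma\ge\gamma_0$. By Proposition \ref{prop:models},
$\cO(\varphi_1)=[0,1)\times[\gamma_0,1)$.

Let $\varphi_0$ be the scalar function of Step 2 with $e=\beta_0$ and $k=s_0$.
Passivity and orders are preserved under finite direct sums, under restriction
of the input to a subspace, and under projection of the output. Hence
$\cO(\varphi_0\oplus\varphi_1)=\cO(\varphi_0)\cap\cO(\varphi_1)$. This set lies
between \eqref{eq:polygon} and its interior, which completes the proof.
\end{proof}

The two requirements in alternative (ii) of Theorem \ref{thm:scalar} are
independent. Each of them can fail for a function that has a realization with
bounded $B$ and $C$.

\begin{ex}
Let $\varphi$ be outer with $|\varphi(i\omega)|=\min\{1,\omega^{-2}\}$, a
low-pass filter with a lossless pass band. Then $\varphi\in H^1(\cplus)$, and
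Cauchy's formula gives \eqref{eq:cauchy} with $D=0$. So $\varphi$ has a
realization with a unitary group and bounded $B$ and $C$. However,
$\sigma_\varphi=0$ by \eqref{eq:szego}, and thus $\delta_\varphi(t)\to1$.
Conditions $(\mathrm a_{1/2})$ and $(\mathrm b_{1/2})$ fail, and
$\cO(\varphi)=(\frac12,1)^2$ is as small as it can be.
\end{ex}

\begin{ex}
We use a diagonal operator on a conditional basis, a device known from
\cite{BC}. Let $(e_n)_{n\ge1}$ be a conditional Schauder basis of a Hilbert
space, with coefficient functionals $e_n^*$ and uniformly bounded partial sum
projections $S_n$. The operators
$$
  \sum_{n\ge1}\big(e^{-2^nt}-e^{-2^{n+1}t}\big)S_n,\quad t>0,
$$
multiply $e_n$ by $e^{-2^nt}$ and have norm at most $e^{-2t}\sup_n\|S_n\|$.
They therefore form an exponentially stable $C_0$ semigroup; call its generator
$A$. In a Hilbert space, a series that is absolutely summable against every
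vector converges unconditionally. Hence there are vectors $x$ and $\xi$ for
which $a_n:=e_n^*(x)\,(e_n,\xi)$ is summable but not absolutely summable. After
scaling $\xi$, the function
$$
  \varphi(\mu):=\big((\mu-A)^{-1}x,\xi\big)=\sum_{n\ge1}\frac{a_n}{\mu+2^n}
$$
satisfies $|\varphi|\le\frac12$, and it lies in $H^2(\cplus)$. Its entropy is
finite, so $B_o$ and $C_c$ are bounded. But $\varphi\notin\cK_0$ by Lemma
\ref{lem:poles}. Thus a passive realization of $\varphi$ can have bounded $B$,
or bounded $C$, but not both.
\end{ex}

\section{Final remarks}\label{sec:final}

Each de Branges-Rovnyak model is optimal at one of its two ports, but it can be
as bad as possible at the other. Let $\varphi$ satisfy alternative (ii) of
Theorem \ref{thm:scalar}. Then $1-|\varphi(t)|^2$ has a positive limit, so the
case of equality in \eqref{eq:upper} and its dual give the negative entries of
this table:

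\begin{center}
\begin{tabular}{lll}
Realization & Control operator & Observation operator\\\hline
$\Sigma_o$ & bounded, $\|B_o\|^2=E$ & not of order $1/2$\\
$\Sigma_c$ & not of order $1/2$ & bounded, $\|C_c\|^2=E$\\
conservative & not of order $1/2$ & not of order $1/2$\\
$\Sigma_p$ & $\|B_p\|^2\le|m|(\R)+2E$ & $\|C_p\|^2\le|m|(\R)+2E$
\end{tabular}
\end{center}

Two refinements remain open here. The estimate \eqref{eq:twosided} determines
the smallest possible $\|B\|\,\|C\|$ only up to a factor of $3$. Also, for
non-scalar matrix functions with $\|D\|=1$, and at the order $\frac12$, Theorem
\ref{thm:general} applies as it stands, but we have not reduced
$(\mathrm a_\beta)$ and $(\mathrm b_\gamma)$ to integrals over the imaginary
axis.

\end{document}
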